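# Neural Monge map estimation under Lipschitz bounds: consistency, collapse and sharp rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-min method for neural optimal transport trains a transport map against a Lagrange multiplier, called the critic. We determine when this game converges to optimal transport if the map is $L$-Lipschitz, the critic is $M$-Lipschitz, and both bounds grow. Our condition is necessary and sufficient, and it covers every compactly supported target, all growth rates and unequal dimensions. With an unrestricted critic, the game converges to a different transport problem, in which the input must be independent of every set of zero perimeter for the target. This can change the answer even for a polynomial density with a continuous Monge map. For discrete targets, a perimeter penalty appears when $M$ is proportional to $L$, and above a finite ratio the only equilibrium is a mixture of constant maps. For smooth costs, the error in the value is $O((M/L)^{2/3})$ for all targets, and $O((\log L/L)^{2/3})$, uniformly in $M$, under a Cheeger inequality. Both rates are sharp, including the logarithm.

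## 1 Introduction

Optimal transport (OT) is a standard tool for learning transformations between distributions from unpaired samples. Given a source $\rho_a$ on $\mathbb R^n$, a target $\rho_b$ on $\mathbb R^m$ and a cost $c$, the **Monge problem** minimizes $\int c(x,T(x))\,d\rho_a$ subject to $T_\sharp\rho_a=\rho_b$. Fan et al. (2023) dualize the constraint and solve $\sup_f\inf_T\mathcal L(T,f)$, where

$$\mathcal L(T,f)=\int\big[c(x,T(x))-f(T(x))\big]\,d\rho_a+\int f\,d\rho_b .$$

Their consistency theorems let $T$ range over all measurable maps. A network with bounded weights, however, has a bounded Lipschitz constant. To pass from one part of the target to another it must spend mass on the way, and the critic can charge for that mass. Fan et al. report that training is less stable for discrete targets, and they conjecture that the critic is too complex in that case.

This raises a question: *how strong may the critic be relative to the map, and what does the game compute when the critic is too strong?* We study

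$$V(L,M)=\sup_{\operatorname{Lip}f\le M}\ \inf_{\operatorname{Lip}T\le L}\mathcal L(T,f).\tag{1}$$

The closest existing guarantees fix the critic class first and then enlarge the class of maps (De Gennaro Aquino and Eckstein, 2020; Tarasov et al., 2026). We let both grow at arbitrary rates.

**The contributions** are the following.

1. We characterize the targets and growth rates for which (1) is consistent. The critic may grow like $o(L)$ for every target, like $o(L^{1+2/\alpha})$ when the density vanishes to order $\alpha$ on a separating hyperplane, and arbitrarily fast under a Cheeger inequality. The first two thresholds are exact.
2. We identify the limit problem for an unrestricted critic.
3. For discrete targets, we identify the limit when $M/L$ converges and prove exact collapse above a finite ratio. This establishes a version of the conjecture of Fan et al. at the level of the game.
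4. We prove sharp error rates whose exponents do not depend on $n$ or $m$.

## 2 A brief background of the restricted max-min problem

Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact convex sets with nonempty interior. The source has a continuous, strictly positive density on $X$, also written $\rho_a$. The target $\rho_b$ is any Borel probability measure on $Y$, and $S$ is its support. The cost is continuous. After adding a constant, we assume $0\le c\le A$ with $A>0$. Writing $\Pi(\rho_a,\rho_b)$ for the set of couplings, put

$$C=\min_{\pi\in\Pi(\rho_a,\rho_b)}\int c\,d\pi,\qquad C_{\rm ind}=\iint c\,d\rho_a\,d\rho_b .$$

In (1), $T$ ranges over the set $\mathcal T_L$ of $L$-Lipschitz maps $X\to Y$, which is compact in the uniform norm. The value $M=\infty$ allows all Lipschitz critics, and gives the same value as allowing all continuous ones. Replacing either class by a uniformly dense subclass does not change $V$.

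For a probability measure $P$ on $\mathcal T_L$, let

$$\pi_P=\int(\mathrm{Id},T)_\sharp\rho_a\,dP(T),\qquad \nu_P=\int T_\sharp\rho_a\,dP(T).$$

The function $(P,f)\mapsto\int\mathcal L(T,f)\,dP$ is affine and continuous in each variable, and $P$ ranges over a compact convex set. Sion's minimax theorem and Kantorovich–Rubinstein duality therefore give

$$V(L,M)=\min_P\Big\{\int c\,d\pi_P+M\,W_1(\nu_P,\rho_b)\Big\},\tag{2}$$

with $\infty\cdot0=0$. We call a minimizer $P$ an **equilibrium mixture** and $\pi_P$ an **equilibrium plan**. If $f$ is optimal in (1), then $\int\mathcal L(T,f)\,dP\le V$, so $P$-almost every $T$ solves the inner problem for $f$.

Constant maps with values drawn from $\rho_b$ are admissible in (2). Hence every equilibrium satisfies

$$V(L,M)\le C_{\rm ind}\le A,\qquad W_1(\nu_P,\rho_b)\le A/M.\tag{3}$$

A **schedule** is a sequence $(L_j,M_j)$ with $L_j\in(0,\infty)$ and $M_j\in(0,\infty]$, both tending to infinity. By (3), every weak limit point of equilibrium plans is a coupling, and so $\liminf_jV(L_j,M_j)\ge C$.

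## 3 Consistency and its failure

We first describe the obstruction to consistency. For a Lipschitz function $u$ on $Y$, define

$$\mathcal E_{L,M}(u)=\inf\Big\{\int g\,d\rho_b+\frac{\operatorname{Lip}g}{M}\ :\ g\text{ Lipschitz},\ \ L|\nabla u|\le g\ \text{ Lebesgue-a.e. on }Y\Big\}.$$

One may think of $g$ as a toll that the critic collects whenever the map crosses the level sets of $u$.

**Definition 1.** A **barrier** for the schedule is a function $u\in L^\infty(\rho_b)$ that is not a.e. constant and is the weak-* limit, along a subsequence, of Lipschitz functions $u_j$ with $|u_j|\le1$ and $\sup_j\mathcal E_{L_j,M_j}(u_j)<\infty$.

The definition involves neither the source nor the cost.

**Theorem 1 (Consistency).** *For any target and any schedule, the following are equivalent.*

- *(a) $V(L_j,M_j)\to C$ for every continuous cost.*
- *(b) For every continuous cost, every weak limit point of equilibrium plans is an optimal plan.*
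- *(c) There is no barrier.*

*Suppose these hold, and the optimal plan for $c$ is unique and induced by a map $T_*$. Then all equilibrium mixtures $P_j$ satisfy $\int\|T-T_*\|^2_{L^2(\rho_a)}\,dP_j(T)\to0$.*

We call the schedule **consistent** when (a)–(c) hold. To make the criterion explicit, put

$$r(y)=\operatorname{dist}(y,S),\qquad D(y,y')=\inf_\gamma\int_\gamma r\,ds,$$

where $\gamma$ ranges over rectifiable curves in $Y$ from $y$ to $y'$.

**Corollary 1 (Thresholds).**

1. *If $M_j/L_j\to0$, the schedule is consistent for every target. If $S$ is disconnected, this condition is also necessary.*
2. *If $M_j/L_j$ stays between two positive constants, the schedule is consistent if and only if $D$ vanishes on $S\times S$.*
3. *Let $Y=[-1,1]^m$, and let $\rho_b$ have a density comparable to $|y^{(1)}|^\alpha$, where $y^{(1)}$ is the first coordinate and $\alpha>0$. The schedule is consistent if and only if $M_j=o(L_j^{1+2/\alpha})$.*

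For an unrestricted critic we can identify the limit whether or not it is correct. A Borel set $E\subset Y$ has **zero perimeter for $\rho_b$** if there are $u_k\in C^\infty(\mathbb R^m)$ with

$$u_k\to\mathbf 1_E\ \text{ in }L^1(\rho_b),\qquad\int|\nabla u_k|\,d\rho_b\to0 .$$

These sets form a $\sigma$-algebra $\mathcal I$. Let $\Pi_{\mathcal I}$ consist of the couplings with $\pi(U\times E)=\rho_a(U)\rho_b(E)$ for all Borel $U\subset X$ and all $E\in\mathcal I$.

**Theorem 2 (Limit with an unrestricted critic).** *For $M=\infty$, every equilibrium plan belongs to $\Pi_{\mathcal I}$, and*

$$\lim_{L\to\infty}V(L,\infty)=\min_{\pi\in\Pi_{\mathcal I}}\int c\,d\pi .$$

*If the optimal plan for $c$ is unique and induced by a map, this limit equals $C$ if and only if every set in $\mathcal I$ has measure $0$ or $1$.*

The proofs of these three results are in Appendix B.

Now let $\rho_b=\sum_{i=1}^kq_i\delta_{y_i}$, with $k\ge2$ distinct atoms of positive mass. For a partition $\Omega=(\Omega_1,\dots,\Omega_k)$ of $X$ into sets of finite perimeter, let $\sigma_\Omega$ be the interface measure that equals $D(y_i,y_l)\mathcal H^{n-1}$ on $\partial^*\Omega_i\cap\partial^*\Omega_l\cap\operatorname{int}X$ for $i<l$. Here $\partial^*$ is the reduced boundary. For $a\in\mathbb R^k$, set

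$$G_\kappa(\Omega,a)=\sum_i\int_{\Omega_i}c(x,y_i)\,d\rho_a+\kappa\int\rho_a\,d\sigma_\Omega+\sum_ia_i\big(q_i-\rho_a(\Omega_i)\big).$$

**Theorem 3 (Discrete targets).**

1. *If $M_j/L_j\to\kappa\in(0,\infty)$, then $V(L_j,M_j)\to\sup_a\inf_\Omega G_\kappa(\Omega,a)$.*
2. *Suppose $c$ is Lipschitz in $y$, uniformly in $x$. There is a constant $K_0$, independent of $L$ and $M$, such that the following holds for $M>K_0(1+L)$. The value is $V(L,M)=C_{\rm ind}$, and the unique equilibrium mixture plays the constant map $T\equiv y_i$ with probability $q_i$. In particular, (1) has no saddle point.*

The proof is in Appendix C.

**Remark 1.** In the second case, a constant map $T\equiv y_i$ solves the inner problem for an optimal critic. Both duality gaps of Fan et al. then vanish if they are computed within the restricted classes. It is therefore essential in their error estimate that the gaps are taken over all maps.

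**Comparison with GAN.** A GAN-type objective uses the order $\inf_T\sup_f$. For $M=\infty$, its value is infinite unless a single $L$-Lipschitz map pushes $\rho_a$ to $\rho_b$. No such map exists when $n<m$ and $\rho_b$ has a density. In the order (1), the constraint only has to hold on average over a mixture, and the value converges to $C$ whenever $\mathcal I$ is trivial.

## 4 Error estimation via Lipschitz bounds

For quantitative estimates we use the following assumptions.

**Assumption 1 (on the cost).** The cost is $C^2$ on a neighbourhood of $X\times Y$, and $M\ge\max\{1,\sup_{X\times Y}|\nabla_yc|\}$.

**Assumption 2 (on the target).** The target satisfies a Cheeger inequality with constant $\chi$. That is, for every $u\in C^1(\mathbb R^m)$ having $0$ as a $\rho_b$-median,

$$\int|u|\,d\rho_b\le\chi\int|\nabla u|\,d\rho_b .$$

Assumption 2 holds for densities bounded above and below on a connected Lipschitz domain or on a closed connected submanifold. It also holds for Lipschitz images of such measures. It does not require a Monge map to exist or to be continuous.

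**Theorem 4 (Sharp error estimation).** *Under Assumption 1 there is a constant $K=K(X,Y,\rho_a,c)$ such that, for $L\ge2$ and every target,*

$$0\le V(L,M)-C\le K\,(M/L)^{2/3}.\tag{4}$$

*If Assumption 2 also holds, then, including for $M=\infty$,*

$$V(L,M)-C\le K(1+\chi)\,(\log L/L)^{2/3}.\tag{5}$$

*Both bounds are sharp. Let $\rho_a$ be uniform on $[0,1]$, let $Y=[0,1]\times[-1,1]^3$, and let $c(x,y)=(x-y^{(1)})^2$. There are absolute constants $\varepsilon_0,\chi_0>0$ such that:*

- *for $4\le M\le L$, some finitely supported target has $V(L,M)-C\ge\varepsilon_0(M/L)^{2/3}$;*
- *for all large $L$, some target satisfying Assumption 2 with $\chi=\chi_0$ has $V(L,\infty)-C\ge\varepsilon_0(\log L/L)^{2/3}$.*

*Sketch of proof.* Divide $X$ into cells of size $h$. On each cell, play a constant drawn from the conditional law of an optimal plan. This costs $O(h^2)$ and gives the correct marginal on average. To make the map Lipschitz, join each constant to a common hub in a thin layer along the cell boundary, following the path that the critic charges least. These layers cost $O(M/(Lh))$ in general and $O(\chi\log(2/h)/(Lh))$ under Assumption 2. Optimizing $h$ gives (4) and (5). The logarithm comes from routing all cells at once, and a target supported on an expander graph shows that it is necessary. Appendix D contains the full proof.

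## 5 Related work

Max-min solvers and their duality gaps were studied by Makkuva et al. (2020), Rout et al. (2022) and Fan et al. (2023). The closest approximation result is that of Tarasov et al. (2026). They treat the quadratic cost with a strongly convex optimal potential, and choose the class of maps after the class of critics. De Gennaro Aquino and Eckstein (2020) observed that the relative capacity of the two networks matters. In the GAN order, they show failure for an unrestricted critic and convergence for a fixed Lipschitz bound on the critic. González-Sanz et al. (2022) estimate Lipschitz Monge maps in that order. Selitskiy and Millard (2026) characterize convergence of maps for uniformly Lipschitz critics and regular marginals. Theorems 1, 2 and 4 need no regularity of the optimal map and allow the critic to be unbounded. The spurious solutions studied by Choi et al. (2025) and Chu et al. (2026) come from singular sources, whereas our source is regular.

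It is known that a Lipschitz generator covering a disconnected target must put mass outside it. Khayatkhoei et al. (2018) relate this to mode dropping, and Tanielian et al. (2020) quantify it by isoperimetry. Theorem 3 gives its exact effect on the OT game. Mixed equilibria of GANs appear in Arora et al. (2017). De Pascale et al. (2016) prove density of Lipschitz transport maps for regular marginals, and Lavenant (2023) studies plans as superpositions of regular maps.

Several tools come from elsewhere. Our notion of perimeter is the relaxed one of Miranda (2003). Its duality with random Lipschitz curves (Ambrosio and Di Marino, 2014) suggested Theorem 2. The first part of Theorem 3 adapts the phase-transition argument of Modica (1987) and Baldo (1990) to a hard Lipschitz constraint. Block approximations of plans are due to Carlier et al. (2017), and their second-order accuracy for smooth costs is used by Carlier et al. (2023). Lemma 4 uses the extrapolation method of Matoušek (1997). The expander example is modelled on the flow-cut gap of Leighton and Rao (1999).

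## 6 Examples

In the first two examples, $X=Y=[-1,1]$, the source is uniform, and $c(x,y)=\frac12(x-y)^2$.

**Two atoms.** Let $\rho_b=\frac12(\delta_{-1}+\delta_1)$. Then $C=\frac16$, $C_{\rm ind}=\frac23$ and $D(-1,1)=1$. By concavity and symmetry, $a=0$ is optimal in Theorem 3. Each interface costs $\kappa/2$, so

$$\lim_jV(L_j,M_j)=\min\Big\{\frac16+\frac\kappa2,\ \frac23\Big\}.$$

The minimizing partition is that of the Monge map for $\kappa<1$ and is constant for $\kappa>1$.

**A polynomial density.** Let $\rho_b=\frac32y^2\,dy$. The support is the whole interval, the Monge map $T_*(x)=x^{1/3}$ is continuous, and $C=\frac{16}{420}$. By Corollary 1, a schedule is consistent for all costs exactly when $M=o(L^2)$.

The $\sigma$-algebra $\mathcal I$ is generated, up to null sets, by the sign of $y$. Indeed, a cutoff of width $t$ at the origin has $\int|u'|\,d\rho_b=O(t^2)$, while the density is locally bounded below away from the origin. In the limit problem of Theorem 2, a fair coin chooses one half of the target, and the entire source is transported monotonically onto that half. This gives

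$$\lim_{L\to\infty}V(L,\infty)=\frac7{15}-\frac3{28}=\frac{151}{420},$$

which is more than nine times the optimal cost.

**A connected support at the critical ratio.** If any two points of $S$ are joined by a rectifiable curve in $S$, then $D=0$ on $S\times S$. Connectedness alone is not enough. For large $m$, Assouad's embedding theorem gives an arc with $|\gamma(s)-\gamma(t)|^2\asymp|s-t|$. Whitney's extension theorem then gives $u\in C^{1,1}$ with $u(\gamma(t))=t$ and $\nabla u=0$ on the arc. If $S$ is this arc, then $|\nabla u|\le Kr$, so $D(\gamma(0),\gamma(1))>0$. Every schedule with $M\asymp L$ is therefore inconsistent.

## 7 Conclusion and limitation

The admissible strength of the critic is determined by how hard it is to move through the target. Barriers express this exactly. When the critic is too strong, the game acquires a perimeter penalty or an independence constraint. For discrete targets it eventually loses all dependence on the input.

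**Limitation.** We study the population game and its equilibria, and we measure capacity by Lipschitz constants. We make no claim about sampling error or gradient dynamics. An optimal critic may also have best responses outside the support of an equilibrium mixture. The lower bounds in Theorem 4 are worst-case statements, in which the target depends on $L$ and $M$.

## Appendix A. Background on slopes and cells

Unless stated otherwise, $K$ denotes a constant that depends only on $X,Y,\rho_a,c$ and may change from line to line.

**Smoothing.** Let $u$ be Lipschitz on $Y$, with $|\nabla u|\le g$ a.e. for a continuous $g$. Take a smooth probability density $\zeta$ compactly supported in $\operatorname{int}Y$, and put

$$u_\varepsilon(y)=\int u((1-\varepsilon)y+\varepsilon z)\,\zeta(z)\,dz .$$

Then $u_\varepsilon$ extends smoothly to $\mathbb R^m$, and $u_\varepsilon\to u$ and $|\nabla u_\varepsilon|\le g+o(1)$ uniformly on $Y$. Consequently $|u(y)-u(y')|\le\int_\gamma g\,ds$ for every rectifiable curve in $Y$ from $y$ to $y'$. Applying this to segments gives

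$$|\nabla(u\circ T)|\le L\,g\circ T\quad\text{a.e., for every }T\in\mathcal T_L.\tag{6}$$

**Poincaré inequality.** On a convex body $Q$, the $L^1$ Poincaré constant for Lebesgue measure is at most $\frac12\operatorname{diam}Q$ (Acosta and Durán, 2004). Hence, if $Q\subset X$, $|a|\le1$ and $\int_Qa\,d\rho_a=0$, then

$$\Big|\int_Qa\,w\,d\rho_a\Big|\le K\operatorname{diam}(Q)\int_Q|\nabla w|\,d\rho_a .\tag{7}$$

Here $K$ depends only on $\rho_a$. For $w\in BV$, the inequality holds with the total variation of $w$ on $\operatorname{int}Q$ in place of the last integral.

**Cells.** For $0<h\le1$, let $Q_1,\dots,Q_N$ be the Voronoi cells in $X$ of a maximal $h$-separated subset $\{x_i\}$ of $X$. Each cell is convex, contains $X\cap B(x_i,h/2)$, and lies in $\bar B(x_i,h)$. Thus $p_i:=\rho_a(Q_i)\ge h^n/K$ and $N\le Kh^{-n}$.

Let $s_i(x)=\operatorname{dist}(x,\partial Q_i)$ for $x\in Q_i$. The level sets of $s_i$ are boundaries of convex subsets of $\bar B(x_i,h)$, so they have area at most $Kh^{n-1}$. By the coarea formula, for every Borel $F\ge0$,

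$$\int_{Q_i}F(s_i(x))\,d\rho_a\le\frac{Kp_i}{h}\int_0^\infty F(t)\,dt.\tag{8}$$

For $\pi\in\Pi(\rho_a,\rho_b)$, define

$$\rho_i=\pi(Q_i\times\cdot)/p_i,\qquad \pi^h=\sum_i\rho_a|_{Q_i}\otimes\rho_i .$$

Then $\sum_ip_i\rho_i=\rho_b$. By uniform continuity of $c$, we have $\int c\,d\pi^h\to\int c\,d\pi$ as $h\to0$.

## Appendix B. Proof of consistency

To a critic $f$ we attach a weight and a metric on $Y$:

$$g=A+\max f-f,\qquad d(y,y')=\frac1L\inf_\gamma\int_\gamma g\,ds .$$

The metric $d$ is equivalent to the Euclidean one. Every function $u$ that is $1$-Lipschitz for $d$ satisfies $L|\nabla u|\le g$. We write $W_d$ for the $1$-Wasserstein distance of $d$.

The critic $f=0$ has a nonnegative inner value, so in (1) it suffices to consider critics with $\inf_T\mathcal L(T,f)\ge0$. Testing such a critic against the constant map at one of its maximum points gives

$$\int g\,d\rho_b\le2A.\tag{9}$$

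**Lemma 1 (Response to a critic).** *For every Lipschitz $f$, every coupling $\pi$ and every $h\in(0,1]$,*

$$\inf_{T\in\mathcal T_L}\mathcal L(T,f)-\int c\,d\pi^h\le\min\Big\{\frac Kh\sum_ip_iW_d(\rho_i,\rho_b),\ \ \Big(A+\frac Kh\Big)\sum_iW_{d\wedge1}(\rho_i,\rho_b)\Big\}.$$

*Proof.* Put $g_0=\max f-f$ and $J(T)=\int[c(x,T)+g_0(T)]\,d\rho_a$. Then $\mathcal L(T,f)=J(T)-\int g_0\,d\rho_b$.

Fix $z_0,z_1,\dots,z_N\in Y$. Choose unit-speed curves $\gamma_i:[0,\ell_i]\to Y$ from $z_0$ to $z_i$, and define

$$T(x)=\gamma_i\big(\min\{Ls_i(x),\ell_i\}\big),\qquad x\in Q_i .$$

This map is $L$-Lipschitz on each cell and equals $z_0$ on every cell boundary. Since $X$ is convex, $T\in\mathcal T_L$.

On $Q_i\cap\{Ls_i\ge\ell_i\}$ the map equals $z_i$. On the rest of $Q_i$, the integrand of $J$ is at most $g(\gamma_i(Ls_i))$. By (8), this part contributes at most $\frac{Kp_i}{hL}\int_{\gamma_i}g\,ds$. Separately, a constant map at a zero of $g_0$ has $J\le A$. Optimizing the curves and using $c,g_0\ge0$, we obtain

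$$\inf_{\mathcal T_L}J\le\sum_i\int_{Q_i}\big[c(x,z_i)+g_0(z_i)\big]\,d\rho_a+\min\Big\{A,\ \frac Kh\sum_ip_i\,d(z_0,z_i)\Big\}.$$

Now take the points random, with $z_0\sim\rho_b$ and $z_i\sim\rho_i$. By gluing along $z_0$, we can make every pair $(z_0,z_i)$ an optimal coupling for $d$, or make every pair optimal for $d\wedge1$.

Since $\sum_ip_i\rho_i=\rho_b$, the first sum has expectation $\int c\,d\pi^h+\int g_0\,d\rho_b$. The last term is at most $\frac Kh\sum_ip_id(z_0,z_i)$, and it is also at most $(A+K/h)\sum_i(d\wedge1)(z_0,z_i)$. Taking expectations proves both bounds. ∎

**Lemma 2.** *Suppose a coupling $\pi$ satisfies*

$$\int_{U\times Y}u(y)\,d\pi=\rho_a(U)\int u\,d\rho_b$$

*for all Borel $U\subset X$ and all barriers $u$. Then $\limsup_jV(L_j,M_j)\le\int c\,d\pi$.*

*Proof.* Choose critics $f_j$ that are optimal within $1/j$ and satisfy (9), and let $d_j$ be their metrics. Fix $h$ and a cell $Q_i$. By Kantorovich–Rubinstein duality,

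$$W_{d_j\wedge1}(\rho_i,\rho_b)=\int u_j\,d(\rho_i-\rho_b)$$

for some $u_j$ that is $1$-Lipschitz for $d_j\wedge1$. After subtracting a constant, $|u_j|\le1$. By (9), $\mathcal E_{L_j,M_j}(u_j)\le2A+1$.

Every weak-* limit point $u$ of $(u_j)$ is therefore a constant or a barrier. In both cases $\int u\,d(\rho_i-\rho_b)=0$. Since $\rho_i\le\rho_b/p_i$, weak-* compactness gives $W_{d_j\wedge1}(\rho_i,\rho_b)\to0$. Lemma 1 now yields $\limsup_jV(L_j,M_j)\le\int c\,d\pi^h$. Let $h\to0$. ∎

**Proof of Theorem 1.** Lemma 2, applied to an optimal plan, gives (c)⇒(a). The implication (a)⇒(b) follows from (2) and (3).

To prove (b)⇒(c), let $u$ be a barrier, and pass to the subsequence in Definition 1. There are Lipschitz functions $g_j$ and a constant $B$ with

$$L_j|\nabla u_j|\le g_j,\qquad\int g_j\,d\rho_b+\frac{\operatorname{Lip}g_j}{M_j}\le B.\tag{10}$$

In particular,

$$\operatorname{Lip}u_j\le\frac{\max g_j}{L_j}\le\frac{B(1+M_j\operatorname{diam}Y)}{L_j}.\tag{11}$$

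Since $u$ is not constant, there is a Lipschitz function $b$ with $|b|\le1$, $\int b\,d\rho_b=0$ and $\eta:=\int bu\,d\rho_b>0$. Fix $0<\delta<\eta/(3B+2)$.

Take cells of size $h$. Since $\rho_a$ is atomless, there is a Borel function $a:X\to[-1,1]$ whose conditional law on each cell is $b_\sharp\rho_b$. It has mean zero on each cell. If $h$ is small enough, (6) and (7) give

$$\Big|\int a\,u_j(T)\,d\rho_a\Big|\le\delta\int g_j(T)\,d\rho_a\qquad\text{for all }j\text{ and all }T\in\mathcal T_{L_j}.$$

Choose a continuous $\tilde a:X\to[-1,1]$ with $\|\tilde a-a\|_{L^1(\rho_a)}\le\delta$, and set

$$c(x,y)=|\tilde a(x)-b(y)| .$$

We may take $A=2$. The functions $a$ and $b$ have the same law, so some coupling has $a(x)=b(y)$ almost surely. Hence $C\le\delta$.

On the other hand, $c(x,y)\ge(b(y)-\tilde a(x))u_j(y)$. With $F_j=bu_j-\delta g_j$, every $T\in\mathcal T_{L_j}$ therefore satisfies

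$$\int c(x,T)\,d\rho_a\ge\int F_j(T)\,d\rho_a-\delta .$$

Average this over an equilibrium mixture $P_j$. If $M_j=\infty$, then $\nu_{P_j}=\rho_b$. Otherwise, (3), (10) and (11) give

$$\Big|\int F_j\,d(\nu_{P_j}-\rho_b)\Big|\le\frac{2\operatorname{Lip}F_j}{M_j}\le2\delta B+o(1).$$

Also $\int F_j\,d\rho_b\ge\eta-\delta B-o(1)$. It follows that

$$\liminf_j\int c\,d\pi_{P_j}\ge\eta-(3B+1)\delta>\delta\ge C ,$$

so (b) fails.

For the last assertion, (b) gives $\pi_{P_j}\to(\mathrm{Id},T_*)_\sharp\rho_a$ weakly. All these plans have first marginal $\rho_a$. Approximating $T_*$ in $L^2(\rho_a)$ by continuous maps gives $\int|y-T_*(x)|^2\,d\pi_{P_j}\to0$, which is the claim. ∎

**Proof of Corollary 1.**

(1) If $M_j/L_j\to0$, then (11) forces $\operatorname{Lip}u_j\to0$, so there is no barrier. If $S$ is disconnected, choose a smooth $u$ with $|u|\le1$ that is locally constant near $S$ and not constant on $S$. Taking $g=L|\nabla u|$ shows that $\mathcal E_{L,M}(u)=O(L/M)$. Thus $u$ is a barrier whenever $\limsup_jM_j/L_j>0$.

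(2) Suppose $D(y_0,y_1)>0$ for some $y_0,y_1\in S$. Then $u=1\wedge D(y_0,\cdot)$ is continuous and not constant on $S$. It is a barrier, with $g_j=L_jr$.

Conversely, let $u_j,g_j$ satisfy (10). Both $u_j$ and $g_j/L_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to functions $u$ and $G$. Since $\int G\,d\rho_b=0$, the nonnegative Lipschitz function $G$ vanishes on $S$, and so $G\le\operatorname{Lip}(G)\,r$. Hence $|u(y)-u(y')|\le\operatorname{Lip}(G)D(y,y')$. If $D=0$ on $S\times S$, then $u$ is constant on $S$.

(3) Here constants may depend on the target. Let $\theta$ be smooth, nondecreasing, and equal to the sign function outside $[-1,1]$. Put

$$u_j(y)=\theta(L_j^{1/\alpha}y^{(1)}),\qquad g_j=L_j|\nabla u_j| .$$

Then $\int g_j\,d\rho_b=O(1)$ and $\operatorname{Lip}g_j=O(L_j^{1+2/\alpha})$. So the sign of $y^{(1)}$ is a barrier unless $M_j=o(L_j^{1+2/\alpha})$.

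Conversely, assume this growth condition and (10). For $t\le1/3$, the Lebesgue integral of $g_j$ over $\{|y^{(1)}|\ge t\}$ is at most $KBt^{-\alpha}$. Comparing the slab $\{|y^{(1)}|<t\}$ with its translate by $2t$ gives

$$\int_Y|\nabla u_j|\,dy\le\frac{KB\,(t^{-\alpha}+M_jt^2)}{L_j}.$$

Take $t=RL_j^{-1/\alpha}$, let $j\to\infty$, and then let $R\to\infty$. The left side tends to zero. By the Poincaré inequality on $Y$, every limit point of $u_j$ is constant. ∎

**Proof of Theorem 2.** Let $\mathcal N$ consist of the bounded functions that are $L^1(\rho_b)$ limits of smooth $u_k$ with $\int|\nabla u_k|\,d\rho_b\to0$. This is a vector space containing the constants. It is closed under bounded $L^1$ limits and under composition with smooth functions of bounded derivative. It is therefore closed under squares and products, so $\mathcal I$ is a $\sigma$-algebra. Approximating $\mathbf 1_{(t,\infty)}$ pointwise by such smooth functions shows that every $u\in\mathcal N$ is $\mathcal I$-measurable.

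Every barrier belongs to $\mathcal N$. Indeed, by (10) and smoothing, it is a weak $L^2(\rho_b)$ limit of smooth functions with $\int|\nabla u_j|\,d\rho_b\to0$. By Mazur's lemma, convex combinations of tails of this sequence converge strongly. Lemma 2 thus applies to every $\pi\in\Pi_{\mathcal I}$, which gives the upper bound on the limit.

Now let $P$ be an equilibrium mixture for $(L,\infty)$, so that $\nu_P=\rho_b$. Take $E\in\mathcal I$ with approximating functions $u_k$, and put $a=\mathbf 1_U-\rho_a(U)$. Apply (6) and (7) on $X$, and average over $P$:

$$\Big|\int a(x)u_k(y)\,d\pi_P\Big|\le KL\int|\nabla u_k|\,d\rho_b\to0 .$$

Hence $\pi_P\in\Pi_{\mathcal I}$, which gives the lower bound.

On $\Pi(\rho_a,\rho_b)$, the function $\pi\mapsto\pi(U\times E)$ is weakly continuous, since both indicators can be approximated in $L^1$ of the fixed marginals by continuous functions. So $\Pi_{\mathcal I}$ is compact and the minimum is attained.

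If $\mathcal I$ is trivial, then $\Pi_{\mathcal I}=\Pi(\rho_a,\rho_b)$. Otherwise, take $E\in\mathcal I$ with $0<\rho_b(E)<1$. The plan induced by $T_*$ gives $T_*^{-1}(E)\times E$ the mass $\rho_b(E)\ne\rho_b(E)^2$, so it is not in $\Pi_{\mathcal I}$. By uniqueness of the optimal plan, the minimum over $\Pi_{\mathcal I}$ exceeds $C$. ∎

## Appendix C. Proof for discrete targets

In this appendix, constants may also depend on $\rho_b$. Put $\phi_i=D(y_i,\cdot)$, so that $|\nabla\phi_i|\le r$ and $\phi_i(y_l)>0$ for $l\ne i$. Write $T_\Omega=\sum_iy_i\mathbf 1_{\Omega_i}$.

The interfaces of a finite-perimeter partition are disjoint up to $\mathcal H^{n-1}$-null sets (Ambrosio et al., 2000, Section 4.4). Across the interface of $\Omega_l$ and $\Omega_{l'}$, the function $\phi_i\circ T_\Omega$ jumps by at most $D(y_l,y_{l'})$, with equality for $i=l$. Thus

$$\sigma_\Omega\text{ is the least measure on }\operatorname{int}X\text{ dominating all }|\nabla(\phi_i\circ T_\Omega)|.\tag{12}$$

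**Proof of Theorem 3(1), lower bound.** Fix $a\in\mathbb R^k$, and extend $y_i\mapsto a_i$ to a Lipschitz function $\bar a$ on $Y$. For large $j$, the critic

$$f_j=\bar a-(M_j-\operatorname{Lip}\bar a)\,r$$

is admissible. Let $T_j$ minimize $\mathcal L(\cdot,f_j)$, and pass to a subsequence realizing the lower limit of these values.

The values are at most $A$, so the measures $L_jr(T_j)\,dx$ have bounded mass. We may assume that they converge weakly on $X$ to a measure $\sigma$, and that $r(T_j)\to0$ a.e. By (6), they dominate $|\nabla(\phi_i\circ T_j)|$. By compactness in $BV$, we may also assume that each $\phi_i\circ T_j$ converges a.e. to a $BV$ function.

The functions $\phi_i$ separate the atoms, so $T_j\to T_\Omega$ a.e. for some partition $\Omega$. Each $\Omega_i$ is a level set of a finitely valued $BV$ function and so has finite perimeter. Lower semicontinuity and (12) give $\sigma\ge\sigma_\Omega$. Therefore

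$$\liminf_jV(L_j,M_j)\ge\liminf_j\mathcal L(T_j,f_j)\ge G_\kappa(\Omega,a)\ge\inf_{\Omega'}G_\kappa(\Omega',a).$$

Take the supremum over $a$.

**Upper bound.** Take critics $f_j$ that are optimal within $1/j$, satisfy (9), and have $\max f_j=0$. By (9), the numbers $f_j(y_i)$ are bounded. Along a subsequence realizing $\limsup_jV(L_j,M_j)$, we may assume $f_j(y_i)\to a_i$. Moreover, $0\le-f_j\le K+M_jr$. It suffices to prove that for every $\Omega$,

$$\limsup_j\ \inf_{T\in\mathcal T_{L_j}}\mathcal L(T,f_j)\le G_\kappa(\Omega,a).\tag{13}$$

We use the density theorem of Braides et al. (2017). It states that a finite-perimeter partition of a bounded Lipschitz domain is an $L^1$ limit of partitions whose interfaces lie in finitely many hyperplanes, with convergence of the total interfacial energy. Here that energy is the mass of $\sigma_\Omega$. By (12), any weak limit of the approximating interface measures dominates $\sigma_\Omega$. It has the same mass, so it equals $\sigma_\Omega$. Hence $G_\kappa$ converges along this approximation.

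We may therefore assume that the interfaces of $\Omega$ lie in finitely many distinct hyperplanes, each meeting $\operatorname{int}X$. Each chamber of this arrangement then carries one label. Chambers that miss $\operatorname{int}X$ are labelled arbitrarily.

Choose curves $\gamma_{il}$ in $Y$ from $y_i$ to $y_l$ with $\int_{\gamma_{il}}r\,ds\le D(y_i,y_l)+\varepsilon$. Parametrize them by arclength on intervals centred at $0$, and extend them by constants to $\mathbb R$. Arrange that $\gamma_{li}(t)=\gamma_{il}(-t)$ and $\gamma_{ii}\equiv y_i$. Let $R_0$ bound their lengths, and put $R=R_0+\operatorname{diam}Y$. The set $Z_L$ of points of $X$ within $R/L$ of two of the hyperplanes has volume $O(L^{-2})$.

On $X\setminus Z_L$, let $T_L=T_\Omega$, except within $R_0/L$ of a hyperplane $H$. There put

$$T_L(x)=\gamma_{il}(L\,t(x)),$$

where $t$ is the signed distance to $H$, and $i,l$ are the labels on the negative and positive sides of the projection of $x$ onto $H$.

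This map is $L$-Lipschitz on $X\setminus Z_L$. The bound is automatic for two points at distance at least $\operatorname{diam}(Y)/L$. Two closer points either lie in one chamber outside all slabs, and so have the same image, or lie within $R/L$ of a common hyperplane $H$. In the second case they are farther than $R/L$ from all other hyperplanes. No other hyperplane then separates the two points and their projections, so both images are given by the same formula $\gamma_{il}(Lt)$.

Kirszbraun's theorem, followed by projection onto $Y$, extends $T_L$ to an element of $\mathcal T_L$. It differs from $T_\Omega$ on a set of volume $O(1/L)$. Fubini's theorem in each slab gives

$$\limsup_{L\to\infty}L\int r(T_L)\,d\rho_a\le\int\rho_a\,d\sigma_\Omega+O(\varepsilon),$$

since $Z_L$ contributes only $O(1/L)$. Use $T_{L_j}$ together with $0\le-f_j\le K+M_jr$, and let $\varepsilon\to0$. This proves (13). ∎

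**Proof of Theorem 3(2).** Take a smooth partition of unity $(\theta_i)$ on $Y$ with $\theta_i=1$ near $y_i$. Then

$$|\nabla\theta_i|\le Kr,\qquad\Big|c(x,y)-\sum_i\theta_i(y)c(x,y_i)\Big|\le Kr(y).$$

Let $\bar c_i=\int c(x,y_i)\,d\rho_a$. By (6) and (7), every $T\in\mathcal T_L$ satisfies

$$\Big|\int\theta_i(T)\big(c(x,y_i)-\bar c_i\big)\,d\rho_a\Big|\le KL\int r(T)\,d\rho_a .$$

Hence $\int c(x,T)\,d\rho_a\ge\int F(T)\,d\rho_a$, where

$$F=\sum_i\bar c_i\theta_i-K(1+L)\,r .$$

We have $\int F\,d\rho_b=C_{\rm ind}$ and $\operatorname{Lip}F\le K_0(1+L)$ for a suitable $K_0$. So the objective in (2) is at least

$$C_{\rm ind}+\big(M-K_0(1+L)\big)W_1(\nu_P,\rho_b).$$

If $M>K_0(1+L)$, then (3) forces $V=C_{\rm ind}$ and $\nu_P=\rho_b$ at every equilibrium. By continuity, $P$-almost every $T$ takes all its values in $S$, and such a map is constant because $X$ is connected. The condition $\nu_P=\rho_b$ then fixes the weights. A saddle point $(T,f)$ would make $\delta_T$ an equilibrium mixture, which is impossible for $k\ge2$. ∎

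## Appendix D. Proof of error estimation

We need two lemmas.

**Lemma 3 (Block error).** *Under Assumption 1, every optimal plan $\pi$ satisfies $\int c\,d\pi^h\le C+Kh^2$.*

*Proof.* Let $\phi$ be an optimal Kantorovich potential on $Y$, and put $\psi(x)=\max_y\{\phi(y)-c(x,y)\}$. Then $\psi+K|x|^2$ is convex and Lipschitz, with constants independent of $\rho_b$. Its Hessian is a positive semidefinite measure. By the divergence theorem, the mass of its trace is at most the Lipschitz constant times the perimeter of $X$. Thus $|\nabla^2\psi|(\operatorname{int}X)\le K$.

For $\pi$-a.e. $(x,y)$, the maximum defining $\psi(x)$ is attained at $y$, and $x$ is an interior point of differentiability of $\psi$. Hence $\nabla_xc(x,y)=-\nabla\psi(x)$. Let $\bar x_i$ be the $\rho_a$-barycentre of $Q_i$. Taylor's formula gives

$$
\begin{aligned}
\int c\,d\pi^h-C&=\sum_i\frac1{p_i}\int_{Q_i\times Y}\int_{Q_i}\big[c(x',y)-c(x,y)\big]\,d\rho_a(x')\,d\pi(x,y)\\
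&\le\sum_i\int_{Q_i}\nabla\psi(x)\cdot(x-\bar x_i)\,d\rho_a+Kh^2 .
\end{aligned}
$$

The vector $x-\bar x_i$ has mean zero on $Q_i$ and norm at most $2h$. By (7), the $i$-th integral is at most $Kh^2|\nabla^2\psi|(\operatorname{int}Q_i)$. Sum over $i$. ∎

**Lemma 4 (Simultaneous routing).** *Under Assumption 2, the weight $g$ and metric $d$ of any critic satisfy*

$$\sum_{i=1}^Np_iW_d(\rho_i,\rho_b)\le\frac{4e\,\chi\max\{2,\log N\}}{L}\int g\,d\rho_b .$$

*Proof.* Let $u_i$ be dual optimizers for $W_d(\rho_i,\rho_b)$, so that $|\nabla u_i|\le g/L$. By smoothing, it suffices to bound $\sum_ip_i\int u_i\,d(\rho_i-\rho_b)$ for smooth $u_i$ with $|\nabla u_i|\le G:=g/L+\delta$ on $Y$, and then let $\delta\to0$.

Subtract a median from each $u_i$. Since $\sum_ip_i\rho_i=\rho_b$, the sum is at most $2\int\max_i|u_i|\,d\rho_b$.

Let $q=\max\{2,\log N\}$, and define the $C^1$ functions

$$U=\Big(\varepsilon+\sum_i|u_i|^q\Big)^{1/q},\qquad v_i=\frac{|u_i|^{q-1}u_i}{U^{q-1}} .$$

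Hölder's inequality gives $\sum_i(|u_i|/U)^{q-1}\le N^{1/q}\le e$, and hence $|\nabla U|\le eG$. Since $\sum_i|v_i|\le U$,

$$\sum_i|\nabla v_i|\le q\sum_i\Big(\frac{|u_i|}U\Big)^{q-1}G+(q-1)|\nabla U|\le2eqG .$$

Each $v_i$ has the sign of $u_i$, so it has median zero. Assumption 2 gives $\int\sum_i|v_i|\,d\rho_b\le2eq\chi\int G\,d\rho_b$. As $\varepsilon\to0$, the integrand on the left tends to $(\sum_i|u_i|^q)^{1/q}\ge\max_i|u_i|$. The lemma follows. ∎

**Proof of Theorem 4, upper bounds.** An optimal Kantorovich potential can be chosen to be a $c$-transform. By Assumption 1 it is then $M$-Lipschitz, which gives $V\ge C$.

For any admissible critic, $g\le A+M\operatorname{diam}Y$, so $d\le KM/L$. Lemmas 1 and 3 give

$$V-C\le Kh^2+\frac{KM}{Lh}.$$

If $M\le L$, take $h=(M/L)^{1/3}$. If $M>L$, use (3). This proves (4).

Under Assumption 2, combine (9) with Lemmas 1, 3 and 4 and the bound $N\le Kh^{-n}$:

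$$V-C\le Kh^2+\frac{K\chi\log(2/h)}{Lh}.$$

Taking $h=(\log L/L)^{1/3}$ proves (5).

**Sharpness of (4).** Let $N$ be the least even integer with $N^3\ge L/M$, so that $2\le N\le3(L/M)^{1/3}$. Let $\rho_b$ be uniform on the points

$$\Big(\frac{i-1/2}N,\ (-1)^{i-1},\ 0,\ 0\Big),\qquad i=1,\dots,N .$$

Then $C=1/(12N^2)$. Put $a(x)=\sin(N\pi x)$ and $u(y)=\sin(\pi y^{(2)}/2)$. We have $|\nabla u|\le\frac{\pi^2}4r$, and for $z\in S$,

$$a(x)u(z)=\cos\big(N\pi(x-z^{(1)})\big)\ge1-\tfrac12\pi^2N^2c(x,z).\tag{14}$$

Let $P$ be an equilibrium mixture and $W=W_1(\nu_P,\rho_b)$. By gluing, take random $(x,y,z)$ with $(x,y)\sim\pi_P$, $z\sim\rho_b$ and $\mathbb E|y-z|=W$.

The primitive $(1-\cos N\pi x)/(N\pi)$ of $a$ vanishes at $0$ and $1$. Integration by parts, (6) and $\mathbb E\,r(y)\le W$ give $|\mathbb E\,a(x)u(y)|\le\pi LW/(2N)$. Since $u$ is $\frac\pi2$-Lipschitz,

$$|\mathbb E\,a(x)u(z)|\le\frac\pi2\Big(\frac LN+1\Big)W .$$

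Insert this into (14), and use that $c$ is $2$-Lipschitz in $y$:

$$V=\mathbb E\,c(x,y)+MW\ge\frac2{\pi^2N^2}+\Big(M-2-\frac L{\pi N^3}-\frac1{\pi N^2}\Big)W .$$

The bracket is positive because $M\ge4$ and $L/N^3\le M$. Since $2/\pi^2-1/12>1/9$, we conclude that $V-C\ge\frac1{81}(M/L)^{2/3}$.

**Sharpness of (5).** There is an absolute constant $\eta>0$ such that, for all large $N$, some cubic graph on $2N$ vertices has at least $\eta|U|$ edges leaving every set $U$ of at most $N$ vertices (Bollobás, 1988).

*Step 1: the target.* A ball of radius $\log_2(N/3)$ in this graph contains fewer than $N$ vertices. We can therefore choose distinct vertices $v_1,\dots,v_N$ greedily, so that consecutive ones are at distance greater than $\log_2(N/3)$. Give each of the $3N$ edges length one, and attach a pendant segment $I_i$ of length $1/N$ at $v_i$. Call the resulting metric graph $\Gamma$. The word *edge* will refer only to the original edges.

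Define a continuous function $\varphi:\Gamma\to[0,1]$ as follows.

- On $I_i$, it is an isometry onto $J_i=[(i-1)/N,\,i/N]$.
- At the vertices that were not chosen, it equals $0$.
- Along an edge from $v$ to $v'$, it moves at constant speed from $\varphi(v)$ to $0$, then to $1$, then to $\varphi(v')$.

The speed along each edge lies in $[1,3]$, and each value is taken at most three times on it.

Spread mass $1/32$ uniformly over the edges. Its image under $\varphi$ has a density $w\le3/32$. Give the pendant segments the density $1-w\circ\varphi$. This defines a probability measure $\mu$ on $\Gamma$, with density between $1/(96N)$ and $1$, for which $\varphi_\sharp\mu$ is uniform on $[0,1]$.

Every finite graph embeds piecewise linearly in $\mathbb R^3$. After scaling, we obtain an injective $1$-Lipschitz map $\iota:\Gamma\to[-1,1]^3$. Then $\Phi=(\varphi,\iota)$ is a $4$-Lipschitz homeomorphism onto its image. Put $\rho_b=\Phi_\sharp\mu$. Its first coordinate is uniform, so $C=0$.

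*Step 2: the Cheeger inequality.* Let $\xi$ be Lipschitz on $\Gamma$, and let $t$ be a median of its values at the $2N$ vertices. Applying the expansion property to level sets gives

$$\sum_v|\xi(v)-t|\le\eta^{-1}\int_\Gamma|\xi'|\,ds .$$

Each edge or pendant segment has $\mu$-mass at most $1/N$. On it, $|\xi-t|$ is at most its value at an incident vertex plus the integral of $|\xi'|$ along it. Each vertex meets at most four such pieces. Hence

$$\int|\xi-t|\,d\mu\le\frac{1+4/\eta}N\int_\Gamma|\xi'|\,ds\le96(1+4/\eta)\int|\xi'|\,d\mu .$$

Take $\xi=u\circ\Phi$, and recall that a median minimizes the mean absolute deviation. This proves Assumption 2 with $\chi_0=384(1+4/\eta)$.

*Step 3: the cost of an equilibrium.* Let $P$ be an equilibrium mixture for $(L,\infty)$, so that $\nu_P=\rho_b$. By continuity, almost every $T$ is a path in $\Phi(\Gamma)$. Its expected time on edges is $1/32$. With probability at least $1/2$, this time is at most $1/16$.

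Fix such a path. Put $\xi(x)=x-T^{(1)}(x)$, and suppose that its cost $\int_0^1\xi^2\,dx$ is at most $1/(256N^2)$. Then $|\xi|\ge1/(4N)$ on a set of measure at most $1/16$.

Call $i$ *good* if $T(x_i)\in\Phi(I_i)$ for some $x_i$ in the middle half of $J_i$. If $i$ is not good, then at each point of that middle half, either $T$ is on an edge or $|\xi|\ge1/(4N)$. These two events have total measure at most $1/8$, so at most $N/4$ indices are not good. There are thus at least $N/2-1$ pairs $(i,i+1)$ of good indices.

For each such pair, the path crosses at least $\log_2(N/3)$ whole edges during $[x_i,x_{i+1}]$, in nonoverlapping time intervals. During each crossing, $T^{(1)}$ takes both values $0$ and $1$, while $x$ changes by at most $2/N\le1/2$. So the range of $\xi$ contains an interval of length $1/2$. Since $|\xi'|\le L+1$, the crossing costs at least

$$\frac1{L+1}\int\xi^2|\xi'|\,dx\ge\frac1{L+1}\int_{-1/4}^{1/4}s^2\,ds=\frac1{96(L+1)} .$$

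Summing over the crossings and averaging over $P$ gives

$$V(L,\infty)\ge\frac12\min\Big\{\frac1{256N^2},\ \frac{(N/2-1)\log_2(N/3)}{96(L+1)}\Big\}.$$

With $N=\lceil(L/\log L)^{1/3}\rceil$ and $L$ large, both terms are at least an absolute constant times $(\log L/L)^{2/3}$. ∎
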